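\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}

\title{The Number of Neurons Needed to Train a Sigmoid Network with one Hidden Layer in Finitely Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
A hidden layer of $2\lceil p/n\rceil$ sigmoid neurons can fit $p$ generic points of $\R^n$ exactly. The known non-iterative methods for \textit{finding} an exact fit use a number of neurons proportional to $p$. This paper shows that the gap cannot be closed. Consider any algorithm that stops after finitely many steps, and allow it to solve polynomial systems and to evaluate arbitrary analytic functions of a bounded number of variables. If $n\log p=o(p)$, the least width at which such an algorithm reaches zero loss on a set of inputs of positive measure is $(\frac12+o(1))p$, for every non-constant choice of labels. Whenever $p/n\to\infty$, the least width is $\min(p,2^{p/n})^{1+o(1)}$. These results hold for the logistic function and for $\tanh$. In contrast, $2\lceil p/n\rceil$ arctangent neurons can be trained in finitely many steps.
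\end{abstract}

\section{Introduction}

By Cybenko's theorem \cite{Cy}, sigmoid networks with one hidden layer are dense in $C([0,1]^n)$. Zaresky-Williams \cite{ZW} asked for more than existence. He wanted an algorithm that computes the weights without an iterative method, reaches a loss of exactly zero on $p$ samples, and has a known optimal architecture. His algorithm inverts the output activation and gives each sample its own hidden node.

Other non-iterative methods for sigmoids have a similar cost. An extreme learning machine draws $p$ hidden neurons at random and solves a linear system \cite{HZS}, and a construction of Sontag \cite{So} uses about $p/2$ neurons. Much smaller networks exist. Madden and Thrampoulidis \cite{MT} showed that about $2p/n$ neurons fit generic data in $\R^n$, but their weights are defined only implicitly. For threshold and ReLU neurons, networks of width $O(p/n)$ can be written down explicitly \cite{Ba,BELM}. Is there a formula, however long, for the weights of a small sigmoid network?

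This paper proves that there is none, and finds the width at which formulas begin to exist. For example, take a million generic points in $\R^{1000}$ with labels that are not all equal. A network with $2000$ neurons fits them. A terminating algorithm needs at least $486{,}000$ neurons, and $500{,}001$ are enough.

The closest earlier impossibility result is due to Heintz, Ocar, Pardo, Rojas Paredes and Segura \cite{He}. They showed that a global minimizer of the loss cannot be chosen as a continuously differentiable function of the data when there are more samples than parameters. They also proposed, as a ``metaconjecture'' with no fixed model of computation, that perfect learning algorithms do not exist. Other work concerns the computability of minimizers on a Turing machine \cite{LBK} and the complexity of deciding whether a fit exists \cite{Ha}. Those are worst-case results. The theorem below applies to almost every input, to algorithms that may be discontinuous, and to networks with far more parameters than samples. I know of no earlier lower bound on the width for exact training that exceeds the parameter count.

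Section 2 opens with the lower bound and its proof. After a discussion of the assumptions come the matching algorithms, extensions to other networks, and a comparison with approximate training.

\section{Main Theorem and Discussion}

Let $g(t)=1/(1+e^{-t})$. A network of width $N$ is a function
$$P(x)=c+\sum_{j=1}^N a_j\,g(w_j\cdot x+b_j),\qquad w_j\in\R^n,\quad a_j,b_j,c\in\R.$$
Since $\tanh t=2g(2t)-1$, the activation $\tanh$ gives the same functions. The inputs are $X=(x_1,\dots,x_p)\in(\R^n)^p$ with $p\ge2$, and the labels are $y_1,\dots,y_p$. The network \textit{fits} the data if $P(x_i)=y_i$ for all $i$.

An \textit{operation} is a real analytic function on an open subset of some $\R^q$. It is \textit{algebraic} if its graph is semialgebraic. Fix an integer $r\ge1$. A \textit{formula} is a finite list of instructions, each of which applies one of the following to the data and to earlier results:
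\begin{itemize}
\item an algebraic operation in any number of variables (this includes real constants and arithmetic), or
\item an arbitrary operation in at most $r$ variables.
\end{itemize}
A formula is defined on an open set, and its outputs are analytic there. A \textit{finite algorithm of width $N$} is a countable collection of formulas that output the weights of a network of width $N$. It \textit{succeeds} on a data set if at least one of its formulas is defined there and outputs a network that fits.

This definition covers every real-number program that uses these operations together with comparisons, rounding and loops. Each halting run of such a program evaluates one of countably many formulas. No bound on the running time is assumed. Already with $r=1$, a program may use $\exp$, $\log$, $g^{-1}$, the error function and the Lambert function.

A finite algorithm can also evaluate any semialgebraic function. The domain of such a function splits into finitely many manifolds, on each of which it locally agrees with an algebraic operation. By semialgebraic choice, an algorithm can therefore select a real solution of any solvable system of polynomial equations and inequalities. See \cite{BCR} for these standard facts.

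\subsection{Finite Training Theorem}

\begin{theorem}\label{main}
Let the labels $y_1,\dots,y_p$ be polynomials in $X$ that are not all the same. (For instance, they may be fixed numbers that are not all equal, or samples $y_i=f(x_i)$ of a non-constant polynomial $f$.) Suppose a finite algorithm of width $N$ succeeds for a set of inputs $X$ of positive Lebesgue measure. Then
\begin{equation}\label{bound}
p\le 2N+\kappa\log_2(2N)+n+r+1,
\end{equation}
where $\kappa=\big(\sqrt n+\sqrt{\ln((n+1)N)}\,\big)^2$.
\end{theorem}

\subsubsection{Proof}

As in Liouville's theory of elementary functions, we look at the last transcendental step used to compute the vectors $w_j$. At most data points, this step leaves an exponential that is independent of everything before it. Such an exponential can only cancel if two neurons receive the same input there, up to sign. We then show that $N$ neurons can be paired off in this way at only about $n\log_2N$ generic points.

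\paragraph{Step 1: Setup.}
One of the formulas succeeds on a set of positive measure. By analyticity it succeeds on a whole connected component $U$ of its domain. From now on the weights are analytic functions of $X\in U$. Let $\M$ be the field of fractions of the ring of real analytic functions on $U$. Call a subfield of $\M$ \textit{closed} if it contains $\R(X)$, is stable under the partial derivatives in $X$, and contains every element of $\M$ that is algebraic over it.

Regard $f_j(x)=w_j\cdot x+b_j$ as an affine function with coefficients in $\M$. Absorb the neurons with $w_j=0$ into $c$. Merge neurons with $f_j=\pm f_l$, using $g(-t)=1-g(t)$, and then delete those with $a_j=0$. At least one neuron remains, because the labels are not all the same. The right side of \eqref{bound} increases with $N$, so we may assume
$$a_j\ne0,\qquad w_j\neq0,\qquad f_j\ne\pm f_l\quad(j\ne l).$$

We need three classical facts. Part (a) is from \cite{Ax,Ro}, part (b) is a case of the Kolchin--Ostrowski theorem \cite{Ko}, and part (c) is from \cite{Su}. Short proofs are included.

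\begin{lemma}\label{facts}
(a) Let $\Omega\supseteq F$ be fields of characteristic zero, and let $D_\alpha$ be the partial derivatives with respect to a transcendence basis of $\Omega$ over $F$. If $u,v\in\Omega$, $v\neq0$ and $D_\alpha u=D_\alpha v/v$ for all $\alpha$, then $u$ is algebraic over $F$.

(b) Let $K$ be closed, and let $\Lambda$ be the $\Q$-vector space of analytic functions $u\in K$ with $e^u\in K$. Let $V\supseteq\Lambda$ be a $\Q$-vector space of analytic functions in $K$. If analytic functions $v_1,\dots,v_m\in K$ are $\Q$-linearly independent modulo $V$, then $e^{v_1},\dots,e^{v_m}$ are algebraically independent over $K(e^V)$.

(c) Let $a_j,u_j,\zeta_j$ be real numbers such that $\sum_j a_jg(u_j+s\zeta_j)$ does not depend on $s\in\R$. If $a_j\zeta_j\ne0$, then $(u_l,\zeta_l)=\pm(u_j,\zeta_j)$ for some $l\ne j$.
\end{lemma}

\begin{proof}
(a) The differentials over $F$ satisfy $du=dv/v$, so $u$ and $v$ are algebraically dependent over $F$. If $u$ were transcendental, this equation would hold in the function field $F(u,v)$ of one variable. At a pole of $u$, the form $du$ has a pole of order at least two, while $dv/v$ has only simple poles.

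(b) After adjoining a basis of $V/\Lambda$ to the $v_l$, it is enough to treat $V=\Lambda$. Suppose $\sum_{l=0}^q h_le^{u_l}=0$, where the $h_l\in K$ are nonzero and the $u_l$ are distinct integer combinations of $v_1,\dots,v_m$. Take $q$ minimal and normalize so that $h_0=1$ and $u_0=0$. Any partial derivative of this relation is shorter, so all its terms vanish. Hence $h_1e^{u_1}$ is constant and $u_1\in\Lambda$, a contradiction.

(c) Discard the terms with $\zeta=0$, use $g(-t)=1-g(t)$ to make every $\zeta$ positive, and merge terms with the same pair $(u,\zeta)$. If the claim fails, some term with a nonzero coefficient survives. Take a surviving term with the largest $\zeta$. It has a pole at $s=(-u+\pi\sqrt{-1})/\zeta$ and no other surviving term does, so the sum is not constant.
\end{proof}

\paragraph{Step 2: The last transcendental operation.}

\begin{lemma}\label{last}
There are a closed field $K$ containing the entries of all the $w_j$, a subfield $\R\subseteq C\subseteq K$, a set $I$ of at least $p-r$ indices, and an $\R(X)$-linear map $D:K\to K$ such that:
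\begin{itemize}
\item[(i)] $Dw_j\ne0$ for some $j$;
\item[(ii)] the coordinates of the $x_i$ with $i\in I$ are algebraically independent over $C$;
\item[(iii)] $Du\in C$ whenever $u$ is analytic and $u,e^u\in K$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K_0$ be the closed field of elements of $\M$ algebraic over $\R(X)$. If it contains the entries of all the $w_j$, take $K=K_0$, $C=\R$, $I=\{1,\dots,p\}$ and $D$ the identity. Then (iii) follows from Lemma \ref{facts}(a).

Otherwise we follow the formula and build an increasing chain of closed fields from $K_0$. An algebraic operation $\phi$, applied to a tuple $t$ from a closed field, gives an element of the same field. Indeed, the graph of $\phi$ over the Zariski closure of $t(U)$ is semialgebraic, with dimension at most the transcendence degree of $\R(t)$ over $\R$. So $\phi(t)$ is algebraic over $\R(t)$.

Now let an arbitrary operation $\phi$ be applied to a tuple $t$ of at most $r$ elements of a closed field $H$. Choose a maximal subset $t_1,\dots,t_e$ with $\M$-linearly independent gradients. Complete these gradients to a basis by those of a set $z$ of $pn-e$ coordinates of $X$. The dual derivations $\partial/\partial t_a$ and $\partial/\partial z_b$ commute. They are $H$-linear combinations of the original partial derivatives, and conversely. Put $\Delta=\{\partial/\partial z_b\}$ and
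$$C=\{h\in\M:\ \delta h=0\text{ for all }\delta\in\Delta\}.$$
The field $C$ contains $t$, and it contains $\phi(t)$ by the chain rule. It also contains every element of $\M$ algebraic over it. Both $H$ and $C$ are stable under the new derivations. Hence the elements of $\M$ algebraic over the compositum $HC$ form a closed field $K$. This is the next field in the chain.

Take the first step $H\subseteq K$ at which $K$ contains the entries of all the $w_j$. The coordinates $z$ are algebraically independent over $C$, as one sees by applying $\Delta$ to a relation of least degree. At most $r$ coordinates of $X$ are missing from $z$. This gives (ii).

The fields $H$ and $C$ are linearly disjoint over $C_0=H\cap C$. To see this, take a shortest $H$-linear relation among $C_0$-linearly independent elements of $C$, with one coefficient equal to $1$. Applying $\Delta$ shows that all coefficients lie in $C_0$, a contradiction. So if $s$ is a transcendence basis of $H/C_0$ and $\tau=(\tau_\alpha)$ is one of $C/C_0$, then $(s,\tau)$ is one of $K/C_0$.

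Let $D_\alpha=\partial/\partial\tau_\alpha$ on $K$. Then $D_\alpha H=0$ and $D_\alpha C\subseteq C$. Some entry of some $w_j$ lies outside $H$, so it is transcendental over $H$ and some $D_\alpha$ does not kill it. Take this $D_\alpha$ as $D$. This gives (i).

For (iii), write $v=e^u$. Each $D_\alpha$ commutes with each $\delta\in\Delta$, because their bracket is a derivation of $K$ that vanishes on $H$ and on $C$. From $\delta u=\delta v/v$ we get $\delta(D_\alpha u-D_\alpha v/v)=0$, that is,
\begin{equation}\label{inC}
D_\alpha u-D_\alpha v/v\in C\qquad\text{for all }\alpha.
\end{equation}
Let $s'$ be a copy of $s$ consisting of new indeterminates, and let $\Omega$ be an algebraic closure of $K(s')$. Extend each $D_\alpha$ to $\Omega$ by $D_\alpha s'=0$. Choose an embedding $\iota:K\to\Omega$ that fixes $C$ and sends $s$ to $s'$. It commutes with $D_\alpha$ on $C(s)$, and hence on $K$. Subtracting from \eqref{inC} its image under $\iota$ gives
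$$D_\alpha(u-\iota u)=\frac{D_\alpha(v/\iota v)}{v/\iota v}\qquad\text{for all }\alpha.$$
By Lemma \ref{facts}(a), $u-\iota u$ is algebraic over $C_0(s,s')$. Therefore $Du=D(\iota u)=\iota(Du)$. This element is algebraic over both $C(s)$ and $C(s')$. So it is algebraic over $C$, and it lies in $C$.
\end{proof}

\paragraph{Step 3: The neurons must pair off.}

\begin{lemma}\label{pairs}
Let $k=p-2N-n-r-1$. There is a nonempty set $J$ of neurons with the following property. For each $j\in J$, there are at least $k$ indices $i$ such that $f_j(x_i)=\pm f_l(x_i)$ in $\M$ for some $l\in J\setminus\{j\}$.
\end{lemma}

\begin{proof}
Take $K,C,I,D$ from Lemma \ref{last} and $\Lambda$ from Lemma \ref{facts}(b). Number the points so that $I=\{1,\dots,|I|\}$. For $0\le i\le|I|$ put
$$V_i=\Lambda+\operatorname{span}_\Q\{w_j\cdot x_h:\ j\le N,\ h\le i\},\qquad L_i=K(e^{V_i}).$$

\textit{Finding new exponentials.} By (ii), the field $C(x_i:i\in I)$ has a non-archimedean absolute value defined as follows. Nonzero elements of $C$ have size $1$, each coordinate of $x_i$ has size $2^i$, and a polynomial has the size of its largest monomial. Extend this absolute value to $K$. Let $\eta$ be an entry of largest size among all entries of the $Dw_j$. Let $\omega_j$ and $\xi_i$ be the images of the vectors $Dw_j/\eta$ and $x_i/x_{i1}$ over the residue field, and put
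$$J=\{j:\omega_j\ne0\}.$$
This set is nonempty. Any $n$ of the $\xi_i$ are linearly independent, since the determinant of the corresponding $x_i$ has size $\prod|x_{i1}|$. So for each $j\in J$ we have $\omega_j\cdot\xi_i=0$ for at most $n-1$ indices $i$.

All but at most one $i\in I$ satisfy $|\eta x_{i1}|\ne1$. For such an $i$, suppose that $\sum_jq_jw_j\cdot x_i\in V_{i-1}$ with $q_j\in\Q$. Applying $D$ and using (iii) gives
$$\sum_jq_j(Dw_j)\cdot x_i=\gamma+R,\qquad\gamma\in C,\quad|R|<|\eta x_{i1}|.$$
If $\sum_jq_j\omega_j\cdot\xi_i$ were nonzero, the left side would have size $|\eta x_{i1}|$, and so would $\gamma$. This is impossible, since $|\gamma|$ is $0$ or $1$. Hence $w_j\cdot x_i\mapsto\omega_j\cdot\xi_i$ defines a $\Q$-linear map on $V_i/V_{i-1}$. Compose it with a $\Q$-linear embedding of its image in $\R$. We obtain a $\Q$-linear map $\zeta:V_i/V_{i-1}\to\R$ whose values $\zeta_j=\zeta(w_j\cdot x_i)$ satisfy
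\begin{equation}\label{zeta}
\zeta_j\ne0\iff\omega_j\cdot\xi_i\ne0.
\end{equation}

\textit{Accounting for the other weights.} Let $\theta$ be the tuple of the $2N+1$ functions $a_j,e^{b_j},c$. The transcendence degree of $L_i(\theta)$ over $L_i$ is non-increasing in $i$, so it drops at most $2N+1$ times. Call $i\in I$ \textit{good} if it does not drop from $i-1$ to $i$ and $|\eta x_{i1}|\ne1$. There are at least $p-r-2N-2$ good indices.

Fix a good $i$. Choose $v_1,\dots,v_m\in V_i$ whose classes form a $\mathbb Z$-basis of the subgroup of $V_i/V_{i-1}$ generated by the $w_j\cdot x_i$, and put $T_h=e^{v_h}$. By Lemma \ref{facts}(b), $T=(T_1,\dots,T_m)$ is a transcendence basis of $L_i$ over $L_{i-1}$. Compute the transcendence degree of $L_i(\theta)/L_{i-1}$ once through $L_i$ and once through $L_{i-1}(\theta)$. Since there is no drop, $T$ remains algebraically independent over $L_{i-1}(\theta)$.

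The equation $P(x_i)=y_i$ now reads
$$y_i=c+\sum_j\frac{a_j}{1+\beta_jT^{-\nu_j}},$$
where $\beta_j\in L_{i-1}(\theta)$ and $\nu_j\in\mathbb Z^m$ is the coordinate vector of $w_j\cdot x_i$. All its coefficients lie in $L_{i-1}(\theta)$, so it is an identity in $T$. It therefore remains true when each $T_h$ is replaced by $T_he^{s\zeta(v_h)}$. This gives
\begin{equation}\label{identity}
y_i=c+\sum_ja_j\,g\big(f_j(x_i)+s\zeta_j\big)\qquad\text{on }U,\text{ for all }s\in\R.
\end{equation}
Evaluate \eqref{identity} at a point of $U$ where none of the nonzero functions among the $a_j$ and the $f_j(x_i)\pm f_l(x_i)$ vanishes. By Lemma \ref{facts}(c), for each $j$ with $\zeta_j\ne0$ there is $l\ne j$ with $\zeta_l\ne0$ and $f_j(x_i)=\pm f_l(x_i)$ in $\M$. By \eqref{zeta}, $l\in J$. For a fixed $j\in J$, this applies to all but at most $n-1$ good indices.
\end{proof}

\paragraph{Step 4: Affine functions at generic points.}
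A nonzero affine function vanishes at no more than $n$ of the $x_i$. The next lemma is a version of this fact for a whole space of functions. Its proof runs the Beckermann--Labahn interpolation algorithm \cite{BL} on a random sequence of constraints.

\begin{lemma}\label{spaces}
Let $W$ be a $\Q$-vector space of affine functions with coefficients in $\M$, with $\dim W\le N$. Put $W_i=\{f\in W:f(x_i)=0\}$. Then
$$\sum_{i=1}^p\dim W_i\le\kappa\dim W.$$
\end{lemma}

\begin{proof}
Assume $W\ne0$, and replace $W$ by a nonzero subspace that maximizes $\mu=\sum_i\dim W_i/\dim W$. Write $\rho=\dim W$. We must show $\mu\le\kappa$, and we may assume $\mu>n$. If $E$ is an $m$-dimensional subspace of the dual $W^*$, with annihilator $W'\subseteq W$, then maximality gives
\begin{equation}\label{stable}
\sum_i\operatorname{rank}(E\to W_i^*)=\sum_i\big(\dim W_i-\dim(W_i\cap W')\big)\ge\mu m.
\end{equation}

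\textit{Randomizing the constraints.} Consider linear systems in unknowns $\phi_0,\dots,\phi_n\in W^*$, with scalars extended as needed. A \textit{constraint of type $i$} is the condition that $\phi_0+z_1\phi_1+\dots+z_n\phi_n$ vanish on $W_i$. Let $h(m_1,\dots,m_p)$ be the dimension of the solution space when there are $m_i$ constraints of type $i$, each with its own vector $z$ of indeterminates.

The coordinates of the $x_i$ are indeterminates. The maps that send $f\in W$ to its $n+1$ coefficients form a nonzero solution over $\M$ when the constraint of type $i$ has $z=x_i$. So $h(1,\dots,1)\ge1$.

Rank is submodular, and constraints of the same type are interchangeable. Hence each further constraint of type $i$ adds no more rank than the previous one, which means that $h$ is convex in each $m_i$. Draw a Poisson number $T$ of mean $p$, and then independent uniform types $i_1,\dots,i_T$. The resulting counts $m_i$ are independent with mean $1$. Jensen's inequality, applied to one variable at a time, gives $\mathbb E\,h(m_1,\dots,m_p)\ge1$.

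Now specialize the vector $z$ of the $t$-th constraint to $(t,t^2,\dots,t^n)$. This can only increase the dimension. Let $M_t$ be the $\Q[Z]$-module of polynomials $\Phi\in W^*[Z]$ such that $\Phi(t')$ vanishes on $W_{i_{t'}}$ for $t'=1,\dots,t$. We have shown that
\begin{equation}\label{one}
\mathbb E\dim\{\Phi\in M_T:\deg\Phi\le n\}\ge1.
\end{equation}

\textit{Following the degrees.} We maintain a basis $\Phi_1,\dots,\Phi_\rho$ of $M_t$ whose leading coefficients are linearly independent. For $t=0$ take a basis of $W^*$. Before step $t$, sort the basis so that its degrees satisfy $d_1\le\dots\le d_\rho$. The values $\Phi_l(t)$ form a basis of $W^*$, because $M_{t-1}$ contains $\prod_{t'<t}(Z-t')\,W^*$.

Call $l$ a \textit{pivot} if the restriction of $\Phi_l(t)$ to $W_{i_t}$ is not in the span of the earlier restrictions. From each non-pivot $\Phi_l$, subtract a rational combination of earlier pivots so that its restriction becomes zero. This preserves the degrees and the independence of the leading coefficients. Then multiply each pivot by $Z-t$. The result is a basis of $M_t$ of the required kind.

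Fix $0<\lambda<1$ and put $\Psi=\sum_l\lambda^{d_l}$. By \eqref{stable}, the expected number of pivots among the first $m$ indices, given the earlier steps, is at least $\mu m/p$. Since $\lambda^{d_l}$ is non-increasing in $l$, summation by parts shows that the expected sum of $\lambda^{d_l}$ over the pivots is at least $\mu\Psi/p$. So each step multiplies $\mathbb E\Psi$ by at most $1-(1-\lambda)\mu/p$. Averaging over $T$, the final value satisfies
$$\mathbb E\Psi\le\rho\,e^{-(1-\lambda)\mu}.$$

The dimension in \eqref{one} equals $\sum_l\max(0,n+1-d_l)$, which is at most $(n+1)\lambda^{-n}\Psi$. Take $\lambda=\sqrt{n/\mu}$ and use $\ln(1/\lambda)\le1/\lambda-1$. We get
$$1\le(n+1)N\lambda^{-n}e^{-(1-\lambda)\mu}\le(n+1)N\,e^{-(\sqrt\mu-\sqrt n)^2},$$
so $\mu\le\kappa$.
\end{proof}

\paragraph{Step 5: Counting.}
We use the discrete Brascamp--Lieb inequality of Christ, Demmel, Knight, Scanlon and Yelick \cite[Theorem 2.5]{CDKSY}. Let $\pi_1,\dots,\pi_p$ be linear maps on a finite-dimensional vector space $W$, and let $0<s\le1$. Suppose $\dim W'\le s\sum_i\dim\pi_i(W')$ for every subspace $W'$. Then, for all nonnegative summable functions $h_i$ on $\pi_i(W)$,
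$$\sum_{f\in W}\prod_ih_i(\pi_if)^s\le\prod_i\Big(\sum_uh_i(u)\Big)^s.$$

If $p<\kappa+1$, then \eqref{bound} already holds. Otherwise put $s=1/(p-\kappa)$. Let $A=\{\pm f_j:j\in J\}$, let $W$ be its span over $\Q$, and let $\pi_if=f(x_i)$. The hypothesis on subspaces is Lemma \ref{spaces}. Let $h_i(u)$ be the number of $f\in A$ with $f(x_i)=u$. By Lemma \ref{pairs}, each $f\in A$ has $h_i(\pi_if)\ge2$ for at least $k$ indices $i$. The inequality gives
$$|A|\,2^{ks}\le|A|^{ps}.$$
Hence $k\le\kappa\log_2|A|\le\kappa\log_2(2N)$, which is \eqref{bound}. \qed

\subsubsection{Discussion of Theorem and Assumptions}

The theorem covers any finite number of steps of gradient descent or Newton's method, from any fixed random seed, followed by an exact solve for the output weights and biases. In fact, when \eqref{bound} fails, the vectors $w_j$ alone cannot be computed. Once they are known, the equations are rational in $a_j,e^{b_j},c$, and a finite algorithm could finish the job.

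Theorem \ref{small} below shows that the minimum loss is zero at width $2\lceil p/n\rceil$. In the range between that width and \eqref{bound}, every finite algorithm misses the global minimum on almost every input. For the logistic function and $\tanh$, this proves the metaconjecture of \cite{He} in the present model.

The model goes back to Ostrowski \cite{Os}, who studied superpositions of algebraic functions and analytic functions of one variable. The pairing in Lemma \ref{pairs} resembles the switching components of discrete tomography, whose size for generic directions in the plane was bounded in \cite{MPS}. The passage from a subspace condition to a finite set in Step 5 follows an idea used for error-correcting codes in \cite{BCDZ}.

\subsection{Algorithms that attain the bound}

Say that the inputs are in \textit{general position} if any $n+1$ or fewer of them are affinely independent. Almost every $X$ has this property.

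\begin{theorem}\label{alg}
There are finite algorithms, using only algebraic operations, $\exp$ and $\log$, that fit arbitrary labels
\begin{itemize}
\item[(a)] with width $\lfloor p/2\rfloor+1$, for all distinct inputs;
\item[(b)] with width $2^{\lceil p/n\rceil}$, for all inputs in general position.
\end{itemize}
\end{theorem}

Part (a) is Sontag's construction \cite{So} with an explicit slope. Part (b) uses the pairing that Lemma \ref{pairs} shows to be necessary.

\subsubsection{Proof}

(a) Choose $v\in\R^n$ so that the numbers $v\cdot x_i$ are distinct. If $p$ is even, add one more number with label $0$. Sort the numbers as $s_0<\dots<s_{2M}$, where $M=\lfloor p/2\rfloor$, and renumber the labels accordingly. Choose $B$ so large that the values $y_i'=y_i+Bg(s_i)$ increase by at least $3$ at each step. One neuron supplies the term $-Bg(v\cdot x)$, so it remains to fit $y'$ with $M$ neurons.

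Put $Y=y'_{2M}-y'_0+2$ and $\lambda=Y^2/\min_i(s_{i+1}-s_i)$. For $z$ in the cube $\|z-y'\|_\infty\le1$, define
$$Q_z(s)=z_0+\sum_{j=1}^M(z_{2j}-z_{2j-2})\,g\Big(\lambda(s-s_{2j-1})+\ln\frac{z_{2j-1}-z_{2j-2}}{z_{2j}-z_{2j-1}}\Big).$$
At $s=s_i$, replace the $j$-th sigmoid by $0$ if $i<2j-1$ and by $1$ if $i>2j-1$. The result is exactly $z_i$. The ratios inside the logarithms lie in $[1/Y,Y]$, so each replacement changes a sigmoid by at most $Ye^{-Y^2}$. Hence $|Q_z(s_i)-z_i|\le Y^2e^{-Y^2}\le1$.

The continuous map $z\mapsto\big(y_i'+z_i-Q_z(s_i)\big)_i$ therefore sends the cube to itself. By Brouwer's theorem it has a fixed point, and there $Q_z(s_i)=y_i'$. So a fit exists with $w_j=\lambda v$ for all $j$. The algorithm computes the numbers $e^{\lambda s_i}$, selects a solution of the resulting rational equations in $a_j$, $c$ and $e^{b_j}>0$, and takes logarithms.

(b) Split the inputs into $m=\lceil p/n\rceil$ blocks $B_1,\dots,B_m$ of size at most $n$. By general position, there is an affine function $\ell_s$ that vanishes on $B_s$ and at no other input. At stage $s$ we add a network $G_s$ that vanishes on the earlier blocks and corrects the remaining error on $B_s$.

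With a number $a$ and an affine function $u$ to be chosen at each stage, put $G_1=a(g(u)-\frac12)$ and
$$G_s=a\sum_{S\subseteq\{1,\dots,q\}}(-1)^{|S|}\,g\Big(u+\sum_{t\in S}\ell'_t\Big)\qquad(s\ge2).$$
The list $\ell'_1,\dots,\ell'_q$ is $\ell_1,\ell_1$ for $s=2$, and $\ell_1,\dots,\ell_{s-1}$ for $s\ge3$. On an earlier block one of the $\ell'_t$ vanishes, so the terms cancel in pairs.

For $x_i\in B_s$ we can write $G_s(x_i)=a\,h_i(u(x_i))$. The function $h_i$ takes both signs. This is clear for $s=1$. For $s\ge2$, it is an iterated difference of $g$ of order at least two, with nonzero steps. The first difference of $g$ is nonzero and integrable. A difference of a nonzero integrable function is again nonzero, and it has integral zero.

Thus the range of $h_i$ contains a neighborhood of $0$. For large $a$, we can solve $a\,h_i(t_i)=e_i$ for every $x_i\in B_s$, where $e_i$ is the current error. These equations are rational in $a$ and the $e^{t_i}$. The algorithm selects a solution, takes logarithms, and finds $u$ with $u(x_i)=t_i$ by linear algebra. The stages use $1,3,4,8,\dots,2^{m-1}$ neurons, for a total of at most $2^m$. \qed

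\subsubsection{Alternative Statement of Theorem}

Fix $r$ and take labels as in Theorem \ref{main}. Let $N^*$ be the least width of a finite algorithm that succeeds on a set of inputs of positive measure.

\begin{corollary}
If $p/n\to\infty$, then
$$\log_2N^*=(1+o(1))\min\Big(\frac pn,\ \log_2p\Big).$$
If moreover $n\log p=o(p)$, then $N^*=(\frac12+o(1))p$. Both estimates are uniform in the labels, and both remain true if success is required on almost every input.
\end{corollary}

\begin{proof}
The upper bounds are Theorem \ref{alg}. In particular $N^*\le p$, so $\kappa\le(1+\epsilon)n+O_\epsilon(\log p)$ for each fixed $\epsilon>0$. Theorem \ref{main} gives
$$(1-o(1))p\le2N^*+(1+\epsilon)\,n\log_2N^*.$$
If $n\log p=o(p)$, the last term is $o(p)$, which proves the second claim. In general, either $N^*\ge p^{1-\epsilon}$, or $2N^*=o(p)$ and $\log_2N^*\ge(1-o(1))p/((1+\epsilon)n)$. This proves the first claim.
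\end{proof}

\subsection{Extension to vector valued functions and other activations}

Suppose the network has several outputs, each followed by an injective activation $\sigma$, as in \cite{ZW}. Let the labels be fixed vectors that are not all equal, and pick a coordinate in which they differ. A fit in that coordinate is a scalar network taking the values $\sigma^{-1}(y_i)$. So \eqref{bound} holds without change.

The proof also applies to the SiLU activation $t\,g(t)$. For fixed labels that are not all equal, it gives
$$p\le3N+\kappa\log_2(2N)+3n+r+1.$$
There are three changes.
\begin{itemize}
\item Merging neurons with opposite signs produces an extra term $c'\cdot x$. We may assume $p\ge n+2$. Then the labels are not an affine function of generic inputs, so at least one neuron still remains.
\item The tuple $\theta$ must also contain the $b_j$ and $c'$, so it has $3N+n+1$ entries.
\item In \eqref{identity}, $c$ becomes $c+c'\cdot x_i$ and $a_j$ becomes $a_jf_j(x_i)$. For each $j$ this coefficient is zero for at most $n$ indices $i$, which we discard.
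\end{itemize}

\subsection{Approximation vs. perfect reconstruction}

Small networks that fit the data do exist, and whether they can be computed depends on the activation. The first half of the next theorem is essentially known \cite{MT}. The proof uses the thin slabs of \cite{Ba,BELM}.

\begin{theorem}\label{small}
Let the activation $\gamma$ be $\tanh$ or $\arctan$. For inputs in general position and arbitrary labels, some network of width $2\lceil p/n\rceil$ fits the data. For $\arctan$, a finite algorithm with $r=1$ finds one.
\end{theorem}

\begin{proof}
Take $B_s$ and $\ell_s$ as in the proof of Theorem \ref{alg}(b), and choose $a>0$ with $|y_i|\le a/4$ for all $i$. For $z\in[-\frac12,\frac12]^p$, choose affine functions $u_s$, depending continuously on $z$, with $\gamma(u_s(x_i))=z_i$ for $x_i\in B_s$. Put
$$Q_z=\sum_s\big(\gamma(\lambda\ell_s+u_s)-\gamma(\lambda\ell_s)\big).$$
Since $\gamma(0)=0$ and $\gamma$ has finite limits at $\pm\infty$, we have $Q_z(x_i)\to z_i$ uniformly in $z$ as $\lambda\to\infty$. For large $\lambda$, the map $z\mapsto(y_i/a+z_i-Q_z(x_i))_i$ sends the cube to itself. At a fixed point, $aQ_z$ fits the data.

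Now let $\gamma=\arctan$. The network just found has output weights $\epsilon_ja$ with known signs $\epsilon_j$. Consider the real algebraic set of points $(u_1,\dots,u_N,t)$ at which
$$(1-\sqrt{-1}\,t)\prod_j(1+\sqrt{-1}\,\epsilon_ju_j)\in\R.$$
On this set, the continuous function $\sum_j\epsilon_j\arctan u_j-\arctan t$ takes values in $\pi\mathbb Z$. The zero set of the function is therefore a union of connected components of an algebraic set, so it is semialgebraic. The algorithm computes $t_i=\tan(y_i/a)$. The conditions for a fit are then semialgebraic in the $w_j,b_j,x_i,t_i$, and it selects a solution.
\end{proof}

For either activation, taking $z=y/a$ and a large $\lambda$ makes the error as small as we like with no equation to solve. So $2\lceil p/n\rceil$ sigmoid neurons are enough for a finite algorithm to reach any positive loss. When $n\log p=o(p)$, reaching zero loss costs a further factor of about $n/4$ in width.

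\subsection{Strengths and Weaknesses}

The lower bound needs no complexity-theoretic assumption and no limit on running time or on the size of the weights. It holds for almost every input, even with binary labels. It is also unaffected by adding new special functions of a bounded number of variables to the algorithm. When $n\log p=o(p)$, it shows that methods with one hidden node per sample \cite{HZS,ZW} are within a factor $2+o(1)$ of the best width that any terminating exact method can achieve.

The theorem concerns exact fitting in real arithmetic, and it says nothing against numerical training to a tolerance. Its exceptional null set cannot be removed. If the inputs are rational with a common denominator $q$, the equations are rational in the $a_j$, $c$, $e^{b_j}$ and the exponentials of the entries of $w_j/q$, so they can be solved by algebraic operations whose degree depends on the inputs. The algorithms above solve polynomial systems, and I make no claim that they are efficient. In the transition range where $p$ is comparable to $n\log n$, the results determine the exponent of $N^*$ but not its leading constant. Softplus, GELU and deeper networks are not covered.

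\section{Conclusion}

For sigmoid networks with one hidden layer, the existence of weights that fit the data and the existence of a formula for those weights begin at very different widths. The first is $O(p/n)$. The second is $\min(p,2^{p/n})^{1+o(1)}$ as $p/n\to\infty$, and it is asymptotic to $p/2$ once the sample is much larger than $n\log p$. Between the two, the weights exist, but for almost every input they can be reached only through a limiting process.

\end{document}
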